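\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A.\arabic{assumption}}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\OP}{\mathcal{O}_P}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\lo}{\underline{\lambda}}
\newcommand{\hi}{\overline{\lambda}}
\newcommand{\hbeta}{\widehat{\beta}}
\newcommand{\tbeta}{\widetilde{\beta}}
\newcommand{\Hel}{\mathsf{H}}
\newcommand{\Sym}{\operatorname{Sym}}

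\title{\bfseries\Large Which survival models can be stratified by many small centers?\\ A root-$K$ criterion for time-change models and minimax rates for transformation models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Registry studies remove center effects by giving every center its own baseline hazard in a Cox model. We determine how far this device extends beyond proportional hazards when there are $K$ centers of fixed size $m$ and a fixed number of covariates. Each center applies its own unknown time change to a regression model with analytic hazards. Baseline hazards are bounded above and below, and censoring may depend on both center and covariates. We prove that a change in the parameter is detectable at the rate $K^{-1/2}$ if and only if, with positive probability, it breaks a linear relation among the hazard functions of a center's patients to first order. For matched pairs, and for two-arm trials with any fixed center size, this forces proportional hazards. We then consider models with cumulative hazard $G\{\Lambda_k(t)e^{X^T\beta}\}$. Near a nonzero coefficient and under a rank condition on the design, the minimax rate is $K^{-(d-1)/(2d-1)}$, where $d$ is the degree of the $m$th nonzero Taylor term of $G$. It is $K^{-1/2}$ if there is no such term. For general $G$, the sharp lower bound requires that baselines with small cumulative hazard be allowed; the Box--Cox and logarithmic families need no such restriction. A one-step de-biased estimator attains the rate and, with a slightly shorter time window, gives valid confidence intervals. In particular, an omitted gamma-distributed risk factor changes the optimal rate in a stratified Cox model to $K^{-(m-1)/(2m-1)}$, even if its distribution is known.\\[0.4cm]
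\textbf{Keywords:} Covariate-dependent censoring; frailty; incidental parameters; minimax rate; stratified partial likelihood; transformation model.
\end{abstract}

\section{Introduction}\label{sec:intro}

Outcomes after kidney transplantation differ among transplant centers, and so do the patients whom the centers treat. An analysis of national registry data must therefore separate the effects of risk factors from those of the centers. The usual solution is a Cox model with one unspecified baseline hazard per center. \citet{xia2022} took this approach to the Scientific Registry of Transplant Recipients and developed de-biased lasso inference for a long list of covariates. Their theory keeps the number of centers fixed and lets every center grow. Their three analyses involve between 43 and 107 centers, with median sizes between 27 and 32, so the opposite regime of many small centers is also relevant.

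Under proportional hazards, small centers cause no difficulty. The stratified partial likelihood eliminates the baseline hazards and the censoring distributions together, even for matched pairs \citep{holt1974,ridder1999}. Proportional hazards is fragile, however. One reason that \citet{xia2022} adjusted for 94 covariates was the concern that shorter lists miss important risk factors. Omitting a factor, even one independent of everything else, turns a Cox model into a transformation model \citep{kosorok2004}. The proportional odds model \citep{bennett1983}, the Box--Cox and logarithmic families \citep{zeng2006}, and models with separate short-term and long-term effects \citep{yang2005} are also used in their own right. This raises a basic question. Which survival models can be stratified by small centers without losing the parametric rate, and how much is lost in the others?

Censoring is what makes the question hard. In all these models a center effect is a change of time scale. With complete follow-up, the ranks within a center have a distribution free of that effect. The usual assumption, also made by \citet{xia2022}, is only that failure and censoring times are independent given the covariates within each center. The censoring distribution is then a second incidental parameter, which a small center cannot estimate.

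The closest theory concerns binary panel data. \citet{chamberlain2010} showed that, with two periods, only the logistic link has positive information. \citet{davezies2020} found further links that admit moment conditions with three or more periods, and left open whether their list is complete. \citet{bonhomme2012} and \citet{bonhomme2025} characterize moment conditions that eliminate finite-dimensional unit effects, the latter allowing feedback. For censored durations with fixed effects, \citet{khan2007} estimate coefficients up to scale under covariate-dependent censoring. \citet{lee2008} obtains the parametric rate under a more structured censoring scheme for successive spells. Without stratification, information and rates in mixed proportional hazards models were studied by \citet{honore1990}, \citet{hahn1994}, \citet{ishwaran1996}, \citet{horowitz1999} and \citet{ridder2003}. These works do not classify the survival models that can be stratified.

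We give such a classification for regression models with analytic hazards on which the center acts by a time change. Throughout, the center size $m$ and the number of covariates are fixed, baseline hazards are bounded above and below, and censoring may depend on center and covariates. The parametric rate is available exactly when the parameter can be read from a \emph{linear} relation among the hazards of patients in the same center. Proportionality is such a relation, and it is the only one possible between two hazards. When no informative linear relation exists, no procedure recovers the parametric rate, however small the permitted loss to follow-up.

For transformation models we also find the exact rate, near a nonzero coefficient and under a rank condition on the design. Its exponent is determined by the degrees that occur in the Taylor series of the transformation. For a general transformation, the sharp lower bound needs the model to allow a small cumulative baseline hazard. For the logarithmic family and the non-polynomial Box--Cox transformations it does not, and the rates are $K^{-1/3}$ for pairs, $K^{-2/5}$ for triples and $K^{-3/7}$ for quadruples. Center size thus plays the role that smoothness plays in nonparametric regression.

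Section \ref{sec:method} describes the models and a de-biased estimator. Section \ref{sec:theory} states the results, Section \ref{sec:examples} applies them to familiar models, and Section \ref{sec:discuss} discusses their scope. The regularity conditions are collected in Appendix \ref{app}, and all proofs are in the Supplement.

\section{Stratified time-change models and a de-biased estimator}\label{sec:method}

There are $K$ centers with $m\ge2$ patients each. Patient $i$ in center $k$ has covariates $X_{ki}\in\mR^p$, failure time $T_{ki}$ and censoring time $C_{ki}\in(0,\tau]$. We observe $X_{ki}$, $Y_{ki}=\min(T_{ki},C_{ki})$ and $\Delta_{ki}=1(T_{ki}\le C_{ki})$. We call $\bX_k=(X_{k1},\ldots,X_{km})$ the \emph{configuration} of center $k$. The analysis is conditional on the configurations, given which all failure and censoring times are independent. The hazard of $T_{ki}$ is
\begin{equation}\label{eq:model}
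\lambda_k(t)\,h\{\Lambda_k(t),X_{ki};\beta\},\qquad \Lambda_k(t)=\int_0^t\lambda_k(s)\,ds,
\end{equation}
where $h$ is known. Thus $h(\cdot,x;\beta)$ is the hazard on the center's own clock $\Lambda_k$. The censoring time has distribution $\Gamma_k(\cdot\mid X_{ki})$.

The nuisance parameter $\xi_k=(\lambda_k,\Gamma_k)$ ranges over the class $\Xi$ defined by
\begin{equation}\label{eq:class}
\lo\le\lambda_k(t)\le\hi\quad(0\le t\le\tau),\qquad \Gamma_k(\{\tau\}\mid x)\ge\pi_0\quad\text{for all }x.
\end{equation}
Nothing links different centers, and $\xi_k$ may depend on $\bX_k$. The parameter $\beta$ lies in a closed ball $\cB$ of positive radius centered at $\beta^0$.

The stratified Cox model has $h(L,x;\beta)=e^{x^T\beta}$. A \emph{stratified transformation model} has cumulative hazard $G\{\Lambda_k(t)e^{X_{ki}^T\beta}\}$, that is,
\begin{equation}\label{eq:transf}
h(L,x;\beta)=e^{x^T\beta}\,G'(Le^{x^T\beta}),\qquad G(0)=0,\quad G'(0)=1.
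\end{equation}

Our procedures use the first failure in each center. Let $N_k(t)$ be the vector with components
\[
N_{ki}(t)=1\{\Delta_{ki}=1,\ Y_{ki}\le t,\ Y_{kl}\ge Y_{ki}\text{ for all }l\},\qquad i=1,\ldots,m.
\]
Almost surely, at most one component is nonzero. By independence,
\begin{equation}\label{eq:mean}
E N_{ki}(t)=\int_0^t w_k(s)\,h\{\Lambda_k(s),X_{ki};\beta\}\,d\Lambda_k(s),\qquad w_k(s)=\prod_{l=1}^mP(Y_{kl}\ge s).
\end{equation}
The unknown weight $w_k$ is the same for all patients in the center. Every linear relation with constant coefficients among their hazards therefore gives an unbiased estimating function.

\subsection{Estimation method}\label{subsec:est}

Consider model \eqref{eq:transf}. Let $1=d_1<d_2<\cdots$ be the degrees of the nonzero terms in the Taylor series of $G$ at zero, and define
\begin{equation}\label{eq:rate}
d=d_m,\qquad r_K=K^{-(d-1)/(2d-1)}.
\end{equation}
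If there are fewer than $m$ nonzero terms, put $d=\infty$ and $r_K=K^{-1/2}$. If there are only $m'<m-1$ of them, the estimator uses the first $m'+1$ patients of each center, and $m$ is read as $m'+1$ in its construction.

Write $z_{ki}(\beta)=e^{X_{ki}^T\beta}$, and let $z_k^{s}$ be the column vector $(z_{k1}^s,\ldots,z_{km}^s)^T$. Define $a_k(\beta)\in\mR^m$ and $v_k(\beta)\in\mR^p$ by
\begin{equation}\label{eq:av}
a_k^Ty=\det\big(z_k^{d_1},\ldots,z_k^{d_{m-1}},y\big)\quad(y\in\mR^m),\qquad v_k=\sum_{i=1}^m a_{ki}z_{ki}X_{ki}.
\end{equation}
The vector $a_k$ annihilates the first $m-1$ nonzero terms in the expansion of the hazards in powers of $L$. By \eqref{eq:mean}, $a_k^TN_k(t)$ has mean $\Oh(t^d)$ at the true $\beta$, and mean zero if $d=\infty$.

Hazards are nearly proportional at early times, which provides an initial estimate. With $t_0=K^{-1/3}$, let $\tbeta$ minimize over $\cB$ the negative log partial likelihood of the early first failures,
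\[
\mathcal L(\beta)=-\frac1{Kt_0}\sum_{k=1}^K\sum_{i=1}^mN_{ki}(t_0)\Big\{X_{ki}^T\beta-\log\sum_{l=1}^m z_{kl}(\beta)\Big\}.
\]
For a window length $t$, set
\[
\psi_k(\beta)=v_k(\beta)\,a_k(\beta)^TN_k(t),\qquad \Psi(\beta)=\frac1{Kt}\sum_{k=1}^K\psi_k(\beta),
\]
and let $\dot\Psi$ be the Jacobian of $\Psi$. The de-biased estimator, and the variance estimate for a contrast $c^T\hbeta$, are
\begin{equation}\label{eq:est}
\hbeta=\tbeta-\dot\Psi(\tbeta)^{-1}\Psi(\tbeta),\qquad
\widehat\sigma_c^2=\frac1{(Kt)^2}\sum_{k=1}^K\big\{c^T\dot\Psi(\tbeta)^{-1}\psi_k(\tbeta)\big\}^2 .
\end{equation}
They may be defined arbitrarily when the Jacobian is singular.

Two ingredients have precedents. A determinant of the form \eqref{eq:av} was used by \citet{davezies2020} for binary panels. Estimation from very short durations goes back to \citet{honore1990} and \citet{horowitz1999}.

\subsection{Tuning parameter selection}\label{subsec:tuning}

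The window $t$ balances a bias of order $t^{d-1}$ against a standard deviation of order $(Kt)^{-1/2}$. For point estimation with $d<\infty$, we take $t=K^{-1/(2d-1)}$. For confidence intervals, we divide this value by a slowly diverging factor such as $\log K$. When $d=\infty$, a sufficiently small fixed $t$ serves both purposes.

\section{Valid statistical inference and its limits}\label{sec:theory}

We let $K\to\infty$ with $m$ and $p$ fixed. All statements hold for almost every sequence of configurations. ``Uniformly'' means uniformly over $\beta\in\cB$ and $\xi=(\xi_1,\ldots,\xi_K)\in\Xi^K$.

Fix a direction $b\ne0$ in the parameter space. The difficulty of distinguishing $\beta^0$ from $\beta^0+\delta b$ is measured by the smallest sum of error probabilities,
\[
\cE_K(\delta)=\inf_\phi\Big\{\sup_{\xi\in\Xi^K}E_{\beta^0,\xi}\,\phi+\sup_{\xi\in\Xi^K}E_{\beta^0+\delta b,\xi}(1-\phi)\Big\},
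\]
where $\phi$ ranges over all tests based on all the observed data. For a configuration $\bx=(x_1,\ldots,x_m)$, define two curves $h(L)$ and $g(L)$ in $\mR^m$, and a subspace, by
\[
h_i(L)=h(L,x_i;\beta^0),\qquad g_i(L)=b^T\nabla_\beta h(L,x_i;\beta^0),\qquad V(\bx)=\operatorname{span}\{h(L):L\ge0\}.
\]
We call $\bx$ \emph{informative} if $g(L)\notin V(\bx)$ for some $L\ge0$. Equivalently, there is an $a\in\mR^m$ with $a^Th\equiv0$ and $a^Tg\not\equiv0$.

\begin{theorem}\label{thm:main}
Consider model \eqref{eq:model} under Assumptions \ref{a1}--\ref{a3}.
\begin{enumerate}
\item[(a)] If $\bX_1$ is informative with positive probability, there is a $c_0>0$ such that $\cE_K(\delta)\le2\exp(-c_0K\delta^2)$ for all large $K$ and all $0<\delta\le c_0$.
\item[(b)] Otherwise, $\cE_K(MK^{-1/2})\to1$ for every $M>0$, and no estimator of $\beta$ is uniformly $\sqrt K$-consistent. If in addition $\bX_1$ takes finitely many values, then $\cE_K(K^{-1/2+\kappa})\to1$ for some $\kappa>0$.
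\end{enumerate}
\end{theorem}

Part (a) follows from \eqref{eq:mean}. Part (b) says that later failures, the joint timing of several failures and the observed censoring times cannot substitute for a linear relation. It holds for every $\pi_0<1$.

The proof of (b) rests on the following observation. Moving a censoring time across a short interval changes the distribution of the data in a way that depends, up to a scalar, only on the hazard in that interval. Signed combinations of censoring distributions can therefore isolate short intervals. Within an isolated interval, the clock can be set to different readings $L$ without disturbing the rest of the data. Combining these readings imitates any change of the hazards that lies in $V(\bx)$.

The next corollary describes the models that satisfy the criterion.

\begin{corollary}\label{cor:cox}
Let Assumptions \ref{a1}--\ref{a3} hold.
\begin{enumerate}
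\item[(i)] Suppose that each center contains at most two distinct covariate vectors, as in matched pairs or a two-arm trial without further covariates. Then case (a) holds if and only if, with positive probability, a center contains $x\ne x'$ such that $h(L,x;\beta)/h(L,x';\beta)$ is constant in $L$ at $\beta^0$ and its derivative at $\beta^0$ in the direction $b$ is not identically zero.
\item[(ii)] Suppose that $\bX_1$ has a Lebesgue density, and that the functions $h(L,\cdot\,;\beta^0)$ are analytic on a common connected open set containing the covariate space. If case (a) holds for some $b$, then $h(L,x;\beta^0)=\sum_{j=1}^{m-1}f_j(L)\,e_j(x)$ for some functions $f_j$ and $e_j$.
\end{enumerate}
\end{corollary}

For transformation models we can determine the rate exactly. We first give the behavior of the estimator \eqref{eq:est}. Powers $t^{d-1}$ and $t^{2d-1}$ are read as zero when $d=\infty$.

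\begin{theorem}\label{thm:upper}
Consider model \eqref{eq:transf} under Assumptions \ref{a1}, \ref{a2}, \ref{a4} and \ref{a5}. There is a $t_*>0$ such that, if $t\le t_*$ and $Kt\to\infty$, then uniformly
\[
\|\hbeta-\beta\|_2=\OP\{t^{d-1}+(Kt)^{-1/2}\}.
\]
The window for point estimation in Section \ref{subsec:tuning} thus gives $\|\hbeta-\beta\|_2=\OP(r_K)$. If $Kt^{2d-1}\to0$ as well, then for each fixed $c\ne0$, uniformly,
\[
c^T(\hbeta-\beta)/\widehat\sigma_c\overset{\mathcal D}{\rightarrow}\mathcal N(0,1).
\]
\end{theorem}

In the last case, the Wald interval based on $c^T\hbeta$ and $\widehat\sigma_c$ has asymptotically nominal coverage, uniformly over the baseline hazards and censoring distributions. The estimator ignores all failures but the early first ones. The next theorem shows that the others cannot improve its rate.

\begin{theorem}\label{thm:lower}
Consider model \eqref{eq:transf} under Assumptions \ref{a1}, \ref{a2} and \ref{a4}, with $\beta^0\ne0$ and $b=\beta^0$. There is an $L_0\in(0,\infty]$, depending only on $G$, $m$ and $\sup_x|x^T\beta^0|$, with the following property. If $\lo\tau<L_0$, there are $C,c_0>0$ such that, for all large $K$,
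\[
\cE_K(\delta)\ge1-C\delta/r_K\qquad(0<\delta\le r_K),
\]
and, for every $c\in\mR^p$,
\[
\inf_{\check\beta}\ \sup_{\beta\in\cB,\ \xi\in\Xi^K}P_{\beta,\xi}\big\{|c^T(\check\beta-\beta)|\ge c_0|c^T\beta^0|\,r_K\big\}\ge\frac14 ,
\]
where the infimum is over all estimators. One can take $L_0=\infty$ if $d=\infty$, or if $G'(x)=(1+\rho x)^{\gamma-1}$ with $\rho>0$ and $\gamma\in\mR$. Whatever the value of $\lo\tau$, no estimator is uniformly $\sqrt K$-consistent when $d<\infty$.
\end{theorem}

\begin{corollary}\label{cor:rate}
Under the assumptions of Theorem \ref{thm:upper}, with $\beta^0\ne0$, a uniformly $\sqrt K$-consistent estimator exists if and only if $G$ is a polynomial with at most $m-1$ nonzero terms. If also $\lo\tau<L_0$, then $r_K$ is the minimax rate for $\beta$, and for every contrast $c^T\beta$ with $c^T\beta^0\neq0$.
\end{corollary}

\section{Application to familiar models}\label{sec:examples}

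\subsection{Standard alternatives to proportional hazards}

Table \ref{tab} lists rates for which no restriction on $\lo\tau$ is needed. Cox's model is not the only one that can be stratified at the parametric rate: the Box--Cox model with $\gamma=2$ can be as well, once centers have three patients.

\begin{table}[ht]
\centering
\caption{Minimax rates for $K$ centers of size $m$, under the assumptions of Corollary \ref{cor:rate}}\label{tab}
\begin{tabular}{llll}
\hline
Model & $G(x)$ & $d$ & Rate\\ \hline
Cox & $x$ & $\infty$ & $K^{-1/2}$\\
Proportional odds & $\log(1+x)$ & $m$ & $K^{-(m-1)/(2m-1)}$\\
Logarithmic, $\rho>0$ & $\log(1+\rho x)/\rho$ & $m$ & $K^{-(m-1)/(2m-1)}$\\
Box--Cox, $\gamma\in\{1,\ldots,m-1\}$ & $\{(1+x)^\gamma-1\}/\gamma$ & $\infty$ & $K^{-1/2}$\\
Box--Cox, other $\gamma>0$ & $\{(1+x)^\gamma-1\}/\gamma$ & $m$ & $K^{-(m-1)/(2m-1)}$\\ \hline
\end{tabular}
\end{table}

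Theorem \ref{thm:main} also covers models outside \eqref{eq:transf}. The two-arm model of \citet{yang2005} has $h(L,x;\beta)=(e^{-x\beta_1}+e^{-x\beta_2}L)^{-1}$ for $x\in\{0,1\}$. Here $\beta_1$ and $\beta_2$ are the short-term and long-term log hazard ratios. Suppose that a center contains both arms with positive probability. If $\beta_1^0=\beta^0_2$, the hazards are proportional and the derivative of their log ratio is $(b_1+b_2L)/(1+L)$. By Corollary \ref{cor:cox}, every direction is then detectable at the parametric rate. If $\beta^0_1\ne\beta^0_2$, no direction is, for any fixed center size.

\subsection{Omitted risk factors in a stratified Cox model}

Suppose that the hazard is $\lambda_k(t)U_{ki}e^{X_{ki}^T\beta}$ given unobserved factors $U_{ki}\ge0$. Let these factors have mean one and be independent of each other, of the covariates and of censoring. If they are distributed as $U$, the observed data follow \eqref{eq:transf} with $G(x)=-\log Ee^{-xU}$.

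\begin{corollary}\label{cor:frailty}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $\beta^0\neq0$.
\begin{enumerate}
\item[(i)] If $U$ has any known nondegenerate distribution with a finite exponential moment, no estimator is uniformly $\sqrt K$-consistent. If it is gamma, no estimator converges uniformly at a faster rate than $K^{-(m-1)/(2m-1)}$.
\item[(ii)] Suppose that the factors are identically distributed within each center, with unknown center-specific distributions whose $m$th moments are bounded by a fixed constant. Construct \eqref{eq:est} with $d_j=j$ and $d=m$, and let Assumption \ref{a5} hold for this choice. Then the conclusions of Theorem \ref{thm:upper} hold, uniformly over these distributions too. In particular, the rate $K^{-(m-1)/(2m-1)}$ is attained.
\end{enumerate}
\end{corollary}

Thus, in terms of rates, a known gamma factor costs as much as factors of unknown distribution that differ from center to center.

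\section{Concluding remarks}\label{sec:discuss}

Among the time-change models studied here, stratification by small centers keeps the parametric rate for one reason only: the hazards within a center satisfy a linear relation that varies with the parameter. This explains the special position of the stratified Cox model.

Several limits of the results should be noted. First, $m$ and $p$ are fixed, and the constants depend on them. The results complement the large-center, diverging-$p$ theory of \citet{xia2022} and do not describe the passage between the two regimes. The estimator \eqref{eq:est} is designed to attain the optimal rate. We make no claim about its efficiency or its finite-sample performance.

Second, the lower bounds use the full class \eqref{eq:class}, over which the stratified partial likelihood is valid in the Cox model. Censoring may depend on covariates, censoring times are not recorded for patients who fail, and neither baseline hazards nor censoring distributions are assumed smooth. Restricting any of these features may permit faster rates.

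Lastly, for a general $G$ we have proved the sharp lower bound only when $\lo\tau<L_0$. We do not know whether this restriction is necessary. The classification of models with the parametric rate does not need it.

\appendix
\section{Regularity conditions}\label{app}

\begin{assumption}\label{a1}
The configurations $\bX_1,\bX_2,\ldots$ are independent and identically distributed in $\mathcal X^m$, where the covariate space $\mathcal X\subset\mR^p$ is compact.
\end{assumption}

\begin{assumption}\label{a2}
$\Xi$ consists of all measurable $\lambda_k$ and all censoring distributions on $(0,\tau]$ that satisfy \eqref{eq:class}, where $0<\lo<\hi<\infty$, $0<\tau<\infty$ and $0<\pi_0<1$ are fixed.
\end{assumption}

\begin{assumption}\label{a3}
On $[0,\infty)\times\mathcal X\times\cB$, $h$ is positive, and $h$ and all its partial derivatives in $(L,\beta)$ are jointly continuous. For each $x$, $h(\cdot,x;\beta^0)$ and $\nabla_\beta h(\cdot,x;\beta^0)$ are real analytic on an open interval containing $[0,\infty)$.
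\end{assumption}

For transformation models we use the following two conditions. The first implies Assumption \ref{a3}, and the second is needed only for upper bounds.

\begin{assumption}\label{a4}
$G$ is real analytic on an open interval containing $[0,\infty)$, with $G(0)=0$, $G'(0)=1$ and $G'>0$ on $[0,\infty)$.
\end{assumption}

\begin{assumption}\label{a5}
$E\{v_1(\beta)v_1(\beta)^T\}$ is nonsingular for every $\beta\in\cB$, the expectation being over $\bX_1$.
\end{assumption}

Bounded covariates and a positive probability of complete follow-up are standard. For $m=2$ we have $v_k=z_{k1}z_{k2}(X_{k2}-X_{k1})$, so Assumption \ref{a5} is the usual rank condition on differences within pairs. For $m\ge3$ it requires at least $m$ distinct covariate vectors in a positive fraction of centers.

Assumption \ref{a5} holds whenever $\bX_1$ has a Lebesgue density and $0\notin\cB$. Indeed, for $c\ne0$, $c^Tv_1$ is the determinant of the functions $e^{d_1x^T\beta},\ldots,e^{d_{m-1}x^T\beta}$ and $c^Tx\,e^{x^T\beta}$ evaluated at the $m$ patients. These functions are linearly independent on $\mR^p$. To see this, divide a linear relation by $e^{x^T\beta}$; growth along the ray through $\beta$ rules out the terms with $d_j>1$, and $c^Tx$ is not constant. The determinant is therefore a nonzero analytic function of the configuration, and it vanishes only on a null set.

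\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}

\begin{center}{\bf\Large Supplement}\end{center}

Section \ref{sec:lemmas} constructs two nearly indistinguishable mixtures for a single center. Section \ref{sec:proofs} proves the theorems and corollaries. The passage from mixtures to lower bounds is the method of \citet{lecam1973}.

\section{Technical Lemmas}\label{sec:lemmas}

Fix a configuration $\bx$ and a direction $b$, and let Assumptions \ref{a2} and \ref{a3} hold. Rescale time so that $\tau=1$. The possible clock readings then lie in $[0,\hi]$. For a signed measure, $\|\cdot\|$ is the total variation norm. For finite positive measures, $\Hel^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Constants may change from line to line. They may depend on the model, on $b$, and on the numbers $r$, $D$ and $B$ below, but not otherwise on $\bx$ or on the nuisance parameter.

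Say that $A\subset\{1,\ldots,m\}$ has \emph{order $(r,B)$} if, for all $a\in\mR^m$ supported on $A$ and all $L,L'\in[0,\hi]$,
\begin{equation}\label{eq:order}
|a^Tg(L')|+|a^Th^{(r+1)}(L')|\le B\max_{0\le s\le r}|a^Th^{(s)}(L)| .
\end{equation}
For an integer $D\ge2$, \emph{Condition $(D,B)$} means that $\{1,\ldots,m\}$ has order $(r,B)$ for some $r\le D-1$, and that each proper subset has order $(r,B)$ for some $r\le D-2$.

\begin{lemma}\label{lem:level}
Let $A$ have order $(r,B)$. For each $L'\in[0,\hi]$ and each closed interval $\mathcal J\subset[0,\hi]$ of positive length, there is a finitely supported signed measure $\mu$ on $\mathcal J$ with
\[
\int h_i\,d\mu=g_i(L')\quad(i\in A),\qquad\|\mu\|\le C|\mathcal J|^{-r}.
\]
\end{lemma}

\begin{proof}
Let $a$ be supported on $A$, and put $f=a^Th$. Let $L$ be the left endpoint of $\mathcal J$, and let $M=\max_{s\le r}|f^{(s)}(L)|$. Put $\ell=\kappa|\mathcal J|$, where $\kappa\le\min(1,1/\hi)$ is a constant.

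By the equivalence of norms on polynomials, the Taylor polynomial of $f$ of degree $r$ at $L$ has supremum norm at least $c_r\ell^rM$ on $[L,L+\ell]$, where $c_r>0$. By \eqref{eq:order}, the remainder there is at most $B\ell^{r+1}M$. Choose $\kappa$ so that $B\kappa\hi\le c_r/2$. Then
\[
\sup_{\mathcal J}|a^Th|\ge c_r\ell^rM/2\ge C^{-1}|\mathcal J|^r\,|a^Tg(L')| .
\]
This holds for every $a$ supported on $A$. By the separating hyperplane theorem, the vector $C^{-1}|\mathcal J|^r(g_i(L'))_{i\in A}$ lies in the convex hull of the compact set $\{\pm(h_i(L))_{i\in A}:L\in\mathcal J\}$. A finite convex combination representing it gives $\mu$.
\end{proof}

\begin{lemma}\label{lem:grid}
For each small $\epsilon>0$ there is a partition $0=t_0<\cdots<t_J=1$, with cells $I_j=(t_{j-1},t_j]$ of lengths $\ell_j$, such that
\[
\epsilon/2\le\ell_j\le\epsilon^{2/3},\qquad\frac12\le\frac{\ell_{j+1}}{\ell_j}\le2,\qquad J\le\sum_{j=1}^J\frac1{t_j}\le\frac C\epsilon,\qquad\sum_{j=1}^J\ell_j^2\le C\epsilon .
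\]
The first $m+2$ and the last $m+2$ cells have total length at most $C\epsilon$.
\end{lemma}

\begin{proof}
Let $\varphi(s)=\min(s,\epsilon s^{-1/2})$. Put $s_0=0$, $s_1=\epsilon$ and $s_{j+1}=s_j+\varphi(s_j)$, and stop at the first $s_J\ge1$. Set $t_j=s_j/s_J$, noting that $1\le s_J\le2$.

On $[\epsilon,1]$ we have $\epsilon\le\varphi\le\epsilon^{2/3}$. Over each step after the first, both $s$ and $\varphi(s)$ change by a factor of at most two. This gives the first two claims. It also allows us to compare sums with integrals:
\[
\sum_j\frac1{t_j}\le C\int_\epsilon^2\frac{ds}{s\varphi(s)}\le C\int_\epsilon^2\Big(\frac1{s^2}+\frac1{\epsilon s^{1/2}}\Big)ds\le\frac C\epsilon,\qquad
\sum_j\ell_j^2\le\epsilon^2+C\int_0^2\varphi\le C\epsilon .
\]
The first and last cells have length $\Oh(\epsilon)$, and the last claim follows from the ratio bound.
\end{proof}

We use this partition for the rest of the section. For a bounded function $\alpha$ on $[0,1]$, let $F_q[\alpha]$ be the measure for $(Y,\Delta)$ that has density $\alpha(t)\exp(-\int_0^t\alpha)$ on $(0,t_q]\times\{1\}$ and mass $\exp(-\int_0^{t_q}\alpha)$ at $(t_q,0)$. If $\alpha\ge0$, this is the distribution for a patient with hazard $\alpha$ and censoring time $t_q$. Otherwise it is a signed measure. Direct subtraction gives
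\begin{equation}\label{eq:increment}
F_n[\alpha]-F_{n-1}[\alpha]=\exp\Big(-\int_0^{t_{n-1}}\alpha\Big)\,\mathsf D_n[\alpha],\qquad \mathsf D_n[\alpha]=F_n[\alpha1_{I_n}]-F_{n-1}[0].
\end{equation}
The measure $\mathsf D_n[\alpha]$ depends only on the values of $\alpha$ in $I_n$.

For $u\in\mR^J$, let $\lambda_u=\sum_nu_n1_{I_n}$ and $\Lambda_u(t)=\int_0^t\lambda_u$. For $\mathbf q\in\{1,\ldots,J\}^m$, put
\[
F_{i,q}(u)=F_q[\lambda_u\,h_i(\Lambda_u)],\qquad F_{\mathbf q}(u)=\bigotimes_{i=1}^mF_{i,q_i}(u).
\]
The cumulative hazard of patient $i$ is $\Phi_i(\Lambda_u(t))$, where $\Phi_i(L)=\int_0^Lh_i$. It depends on the clock only through its current reading.

We call $F_{\mathbf q}(u)$ \emph{elementary} if $u\in[\lo,\hi]^J$. Fix $D\ge2$. A signed measure has \emph{cost at most $\kappa$} if it can be written as
\[
\sum_n\nu_nF^{[n]}+e,\qquad\sum_n|\nu_n|\le\kappa,\qquad\|e\|\le\kappa\epsilon^{2D},
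\]
with finitely many elementary $F^{[n]}$. Cost bounds add under sums and scale under multiplication by constants.

The next lemma lets us use, at bounded cost, baselines that violate \eqref{eq:class} on a few cells.

\begin{lemma}\label{lem:extra}
Let $W$ be a set of at most $2m+3$ indices. Suppose that $u_n\in[\lo,\hi]$ for $n\notin W$, and that $0\le u_n\le C_0$ for $n\in W$. Then $F_{\mathbf q}(u)$ and $\partial F_{\mathbf q}(u)/\partial u_n$, $n\in W$, have cost at most a constant depending on $C_0$.
\end{lemma}

\begin{proof}
Vary only $u_W=(u_n)_{n\in W}$, in the box $[0,\max(C_0,\hi)]^W$. The failure density of patient $i$ is $\lambda_u\cdot(h_ie^{-\Phi_i})(\Lambda_u)$, and the atom has mass $e^{-\Phi_i(\Lambda_u(t_{q_i}))}$. Both $\lambda_u$ and $\Lambda_u$ are linear in $u$. A derivative in $u_n$ that falls on $\Lambda_u$ contributes a factor of at most $\ell_n$. At most one derivative can fall on $\lambda_u$, and it confines the density to a cell of length $\ell_n$. By the product rule, every partial derivative of $F_{\mathbf q}$ of order $s$ has norm at most $C_s\epsilon^{2s/3}$.

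Let $\mathcal T$ be the Taylor polynomial of $F_{\mathbf q}$ at $u_W$ of total degree $3D$. It differs from $F_{\mathbf q}$ by at most $C\epsilon^{2D}$ in norm on the box, and it has the same value and gradient at $u_W$. Take a fixed product grid in $[\lo,\hi]^W$ with $3D+1$ points on each axis. By Lagrange interpolation, the value and gradient of $\mathcal T$ at $u_W$ are linear combinations, with bounded coefficients, of its values on this grid. Replacing those values by the corresponding elementary distributions makes an error of at most $C\epsilon^{2D}$.
\end{proof}

Now fix an elementary $F=F_{\mathbf q}(u)$. Write $\Lambda=\Lambda_u$, $\alpha_i=\lambda_uh_i(\Lambda)$ and $\dot\alpha_i=\lambda_ug_i(\Lambda)$. Let $F^\delta$ be the same distribution with $\beta^0+\delta b$ in place of $\beta^0$. The hazards are bounded away from zero and are smooth in $\delta$. Hence, uniformly in the outcome,
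\begin{equation}\label{eq:lr}
\frac{dF^\delta}{dF}=1+\delta S+\Oh(\delta^2),\qquad S=\sum_{j=1}^JS_j,
\end{equation}
where
\[
S_j=\sum_{i=1}^m\Big\{\Delta_i1(Y_i\in I_j)\frac{\dot\alpha_i(Y_i)}{\alpha_i(Y_i)}-\int_{I_j}1(Y_i\ge t)\,\dot\alpha_i(t)\,dt\Big\}.
\]

Call $j$ \emph{interior} if $m+3\le j\le J-m-1$. For such $j$, put $j_-=j-m-2$, $j_+=j+m+1$ and $W_j=\{j_-+1,\ldots,j_+\}$. The \emph{window} $\mathcal W_j=(t_{j_-},t_{j_+}]$ consists of $I_j$ and $m+1$ cells on each side. Its length is at most $C\ell_j$. Let $y^{(j)}=u_j\,g(\Lambda(t_j))\in\mR^m$, and define
\[
F^{(j)}(\theta)=\bigotimes_{i=1}^mF_{q_i}\big[\alpha_i1_{\mathcal W_j^c}+\theta y_i^{(j)}1_{I_j}\big],\qquad\Omega_j=\frac{d}{d\theta}F^{(j)}(\theta)\Big|_{\theta=0}.
\]
Thus $\Omega_j$ is the effect of perturbing the hazards in $I_j$ after they have been switched off throughout the window. The next two lemmas show that these effects nearly add up to the score, and that each can be imitated at $\beta^0$.

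\begin{lemma}\label{lem:score}
We have $S\cdot F=\sum_{j\ \mathrm{interior}}\Omega_j+R\cdot F$, where $\int R^2dF\le C\epsilon$.
\end{lemma}

\begin{proof}
Let $\mathcal F_j$ be the set of patients with an observed failure in $\mathcal W_j$. Then
\[
\frac{dF^{(j)}(\theta)}{dF}=\exp\Big\{\sum_{i=1}^m\int_{\mathcal W_j}1(Y_i\ge t)\big(\alpha_i-\theta y_i^{(j)}1_{I_j}\big)dt\Big\}\prod_{i\in\mathcal F_j}\frac{\theta y_i^{(j)}1(Y_i\in I_j)}{\alpha_i(Y_i)} .
\]
Let $\widetilde S_j=d\Omega_j/dF$ be the derivative of this expression at zero. The exponential equals $1+\Oh(\ell_j)$ at $\theta=0$, and $\dot\alpha_i=y_i^{(j)}+\Oh(\ell_j)$ on $I_j$. There are three cases.
\begin{itemize}
\item If $\mathcal F_j$ is empty, both $S_j$ and $\widetilde S_j$ equal $-\sum_iy_i^{(j)}\int_{I_j}1(Y_i\ge t)dt+\Oh(\ell_j^2)$.
\item If $\mathcal F_j=\{i\}$, both equal $y_i^{(j)}1(Y_i\in I_j)/\alpha_i(Y_i)+\Oh(\ell_j)$.
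\item If $|\mathcal F_j|\ge2$, then $\widetilde S_j=0$ and $S_j=\Oh(1)$.
\end{itemize}
At most $m(2m+3)$ windows contain a failure. Let $\mathcal A$ be the event that some window contains two failures, or that a failure occurs in a non-interior cell. Summing over $j$, and using Lemma \ref{lem:grid} for the non-interior cells, gives
\[
|R|=\Big|S-\sum_{j\ \mathrm{interior}}\widetilde S_j\Big|\le C\big(\epsilon+\epsilon^{2/3}+1_{\mathcal A}\big).
\]
Under $F$ the patients are independent and have bounded failure densities. Therefore $F(\mathcal A)\le C\sum_j\ell_j^2+C\epsilon\le C\epsilon$, and the result follows.
\end{proof}

\begin{lemma}\label{lem:cost}
Under Condition $(D,B)$, $\Omega_j$ has cost at most $C\{\ell_j^{-(D-2)}+t_{j-1}^{-(D-1)}\}$. The sum over interior $j$ has cost at most $C\epsilon^{-(D-1)}$.
\end{lemma}

\begin{proof}
\emph{Step 1: assigning patients to intervals.} For $y\in\mR^m$, define
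\begin{gather*}
Z_{i,-}=F_{i,\min(q_i,j_-)}(u),\qquad Z_{i,+}=F_{i,\max(q_i,j_+)}(u)-F_{i,j_+}(u),\\
Z_{i,n}=\mathsf D_n[0]\quad(n\in W_j\setminus\{j\}),\qquad Z_{i,j}=\mathsf D_j[y_i].
\end{gather*}
Telescope the $i$th factor of $F^{(j)}(\theta)$ by \eqref{eq:increment}. With $y=\theta y^{(j)}$, the result is a linear combination of these $2m+5$ measures. The coefficient of $Z_{i,-}$ is one. That of $Z_{i,n}$ is the survival factor in \eqref{eq:increment} if $n\le q_i$, and zero otherwise. That of $Z_{i,+}$ is $\exp(\int_{\mathcal W_j}\alpha_i-\theta y_i^{(j)}\ell_j)$.

For an assignment $\omega:\{1,\ldots,m\}\to W_j\cup\{-,+\}$, let $Z_\omega(y)=\bigotimes_iZ_{i,\omega(i)}$. Expanding the product gives $F^{(j)}(\theta)=\sum_\omega\sigma_\omega(\theta)Z_\omega(\theta y^{(j)})$, where $\sigma_\omega(0)$ and $\sigma_\omega'(0)$ are bounded. Thus
\begin{equation}\label{eq:assign}
\Omega_j=\sum_\omega\big\{\sigma'_\omega(0)Z_\omega(0)+\sigma_\omega(0)\dot Z_\omega(y^{(j)})\big\},\qquad\dot Z_\omega(y)=\frac d{d\theta}Z_\omega(\theta y)\Big|_{\theta=0}.
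\end{equation}
The map $\dot Z_\omega$ is linear, and it depends only on the coordinates in $A=\omega^{-1}(j)$. There are $(2m+5)^m$ assignments, so it suffices to treat one.

\emph{Step 2: resetting the clock.} The window has $m+1$ cells on each side of $I_j$. Hence there are $n_-<j<n_+$ in $W_j$ outside the range of $\omega$. For $L\in\mathcal J=[\Lambda(t_{j_-}),\Lambda(t_{j_+})]$ and small $\theta$, define $u^{L,\theta}$ as follows. It equals $u$ outside $W_j$, its coordinates $n_-$, $j$ and $n_+$ are
\[
\frac{L-\Lambda(t_{j_-})}{\ell_{n_-}},\qquad\theta,\qquad\frac{\Lambda(t_{j_+})-L-\theta\ell_j}{\ell_{n_+}},
\]
and its other coordinates in $W_j$ are zero. The new clock $\Lambda^{L,\theta}$ agrees with $\Lambda$ on $[0,t_{j_-}]\cup[t_{j_+},1]$, and it reads $L$ at $t_{j-1}$.

It follows that $Z_{i,-}$ and $Z_{i,+}$ are unchanged when $u$ is replaced by $u^{L,\theta}$ in their definitions. For $n=\omega(i)\in W_j$, \eqref{eq:increment} gives
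\[
e^{\Phi_i(\Lambda^{L,\theta}(t_{n-1}))}\big\{F_{i,n}(u^{L,\theta})-F_{i,n-1}(u^{L,\theta})\big\}=
\begin{cases}
\mathsf D_n[0],&n\ne j,\\
\mathsf D_j\big[\theta h_i\{L+\theta(\cdot-t_{j-1})\}\big],&n=j.
\end{cases}
\]
Let $\mathcal Z(\theta)$ be the tensor product of these factors, with $Z_{i,\pm}$ used when $\omega(i)=\pm$. The right-hand sides show that
\[
\mathcal Z(0)=Z_\omega(0),\qquad\mathcal Z'(0)=\dot Z_\omega(h(L)).
\]
The left-hand sides show that $\mathcal Z(\theta)$ is a scalar times a signed sum of at most $2^m$ measures $F_{\mathbf q'}(u^{L,\theta})$. The scalar and its derivative are bounded at $\theta=0$. Cells in a window have comparable lengths, so the coordinates of $u^{L,0}$ lie in $[0,C]$ and $du^{L,\theta}/d\theta$ is bounded. By Lemma \ref{lem:extra}, both $Z_\omega(0)$ and $\dot Z_\omega(h(L))$ have cost at most $C$, for every $L\in\mathcal J$.

\emph{Step 3: combining clock readings.} If $A$ is empty, then $\dot Z_\omega=0$. If $A$ is a nonempty proper subset, apply Lemma \ref{lem:level} on $\mathcal J$ with $L'=\Lambda(t_j)$. By linearity,
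\[
\dot Z_\omega(y^{(j)})=u_j\int\dot Z_\omega(h(L))\,\mu(dL).
\]
Since $|\mathcal J|\ge\lo\ell_j$, this has cost at most $C\ell_j^{-(D-2)}$.

If $A=\{1,\ldots,m\}$, no factor involves a cell other than $I_j$, and more readings are available. For $L\in[\lo t_{j-1},\hi t_{j-1}]$, let $u^{L,\theta}$ have $j$th coordinate $\theta$ and all other coordinates $L/t_{j-1}$. The argument of Step 2 again shows that $\dot Z_\omega(h(L))$ has cost at most $C$. Lemma \ref{lem:level} on this interval shows that $\dot Z_\omega(y^{(j)})$ has cost at most $Ct_{j-1}^{-(D-1)}$.

Together with \eqref{eq:assign}, this proves the first claim. By Lemma \ref{lem:grid}, the total cost is at most $C\epsilon^{-(D-2)}(J+\sum_{j\ge1}1/t_j)\le C\epsilon^{-(D-1)}$.
\end{proof}

It remains to turn signed combinations into probability distributions on $\Xi$. Let $P_\xi^\delta$ be the distribution of one center's data under $(\beta^0+\delta b,\xi)$, and write $P_\xi=P_\xi^0$.

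\begin{lemma}\label{lem:mix}
Under Condition $(D,B)$, for all sufficiently small $\delta>0$ there are countably supported probability distributions $\Pi_0$ and $\Pi_1$ on $\Xi$ such that
\[
\Hel^2\Big(\int P_\xi\,d\Pi_0(\xi),\ \int P^\delta_\xi\,d\Pi_1(\xi)\Big)\le C\delta^{2+1/(D-1)}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: admissible censoring.} Let $\Xi_\epsilon\subset\Xi$ consist of the parameters with baseline $\lambda_u$, $u\in[\lo,\hi]^J$, and with censoring distributions supported on $\{t_1,\ldots,t_J\}$. For $\xi\in\Xi_\epsilon$, $P_\xi$ is a convex combination of elementary distributions, and $P^\delta_\xi$ is the corresponding combination with the same weights.

We also need a converse. Write $l\sim i$ if $x_l=x_i$, and let $\Sym$ average a measure over the permutations of patients that preserve the covariates. We claim that, for every elementary $F_{\mathbf q}(u)$, the measure $\Sym F_{\mathbf q}(u)$ is a linear combination of finitely many $P_\xi$, $\xi\in\Xi_\epsilon$, whose absolute coefficients have a bounded sum.

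For $w\in[0,(1-\pi_0)/m]^m$, give patient $i$ the censoring distribution that puts mass $w_l$ at $t_{q_l}$ for each $l\sim i$, and the remaining mass at $t_J=1$. It depends on $i$ only through $x_i$, and it satisfies \eqref{eq:class}. The resulting distribution of the data is
\[
\bigotimes_{i=1}^m\Big\{F_{i,J}(u)+\sum_{l\sim i}w_l\big(F_{i,q_l}(u)-F_{i,J}(u)\big)\Big\},
\]
a polynomial in $w$ of degree at most $m$. By interpolation, each of its coefficients is a bounded linear combination of its values on a fixed grid. For $A\subset\{1,\ldots,m\}$, the coefficient of $\prod_{l\in A}w_l$ is a positive integer multiple of
\[
\Sym\Big[\bigotimes_{i\in A}\{F_{i,q_i}(u)-F_{i,J}(u)\}\otimes\bigotimes_{i\notin A}F_{i,J}(u)\Big],
\]
with the factors in patient order. These measures sum over $A$ to $\Sym F_{\mathbf q}(u)$, which proves the claim.

\emph{Step 2: an expansion within $\Xi_\epsilon$.} Apply \eqref{eq:lr} and Lemmas \ref{lem:score} and \ref{lem:cost} to each elementary component of $P_\xi$. Average the results, and then apply $\Sym$, which leaves $P_\xi$ and $P_\xi^\delta$ unchanged. By Jensen's inequality, neither operation increases the bound on the mean square of the remainder. By Step 1, for every $\xi\in\Xi_\epsilon$,
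\begin{equation}\label{eq:expand}
P^\delta_\xi=P_\xi+\sum_{\xi'\in\Xi_\epsilon}\nu(\xi,\xi')P_{\xi'}+R_\xi\cdot P_\xi+e_\xi ,
\end{equation}
where the sum is finite and
\[
\sum_{\xi'}|\nu(\xi,\xi')|\le C_1\delta\epsilon^{-(D-1)},\qquad\int R_\xi^2\,dP_\xi\le C(\delta^2\epsilon+\delta^4),\qquad\|e_\xi\|\le C\delta\epsilon^{D+1}.
\]
Choose $\epsilon=(4C_1\delta)^{1/(D-1)}$. The first bound is then $1/4$, and the other two are at most $C\delta^2\epsilon$.

\emph{Step 3: positivity.} Regard $|\nu|$ as a kernel acting on measures, and let $\Pi_*$ be a point mass in $\Xi_\epsilon$. The measure $\sum_{n\ge0}\Pi_*(2|\nu|)^n$ is finite and countably supported. Normalize it to obtain $\Pi_1$. By construction, $2\Pi_1|\nu|\le\Pi_1$. Hence
\[
\Pi':=\Pi_1+\Pi_1\nu\ge\Pi_1/2 .
\]
Put $Q_1=\int P_\xi^\delta\,d\Pi_1$, $Q'=\int P_\xi\,d\Pi'$ and $\bar Q=\int P_\xi\,d\Pi_1\le2Q'$. Integrating \eqref{eq:expand} and using Jensen's inequality again gives
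\[
Q_1-Q'=\bar R\cdot\bar Q+\bar e,\qquad\int\bar R^2d\bar Q+\|\bar e\|\le C\delta^2\epsilon .
\]
If $f_1,f'\ge0$ and $f_1-f'=x+y$, then $(\sqrt{f_1}-\sqrt{f'})^2\le\min\{(x+y)^2/f',|x+y|\}$. Use the first bound where $|y|<|x|$, and the second elsewhere. Applied to the densities, this yields
\[
\Hel^2(Q_1,Q')\le8\int\bar R^2d\bar Q+2\|\bar e\|\le C\delta^2\epsilon .
\]
Finally, normalize $\Pi'$ to obtain $\Pi_0$, and let $Q_0=Q'/\|Q'\|$. Then $\Hel(Q_0,Q')=|1-\|Q'\|^{1/2}|\le\Hel(Q_1,Q')$. The triangle inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:cheb}
Consider model \eqref{eq:transf} under Assumption \ref{a4}, with $d<\infty$ and $b=\beta^0$. There is an $L_0>0$, depending only on $G$, $m$ and $M=\sup_x|x^T\beta^0|$, with the following property. If $\hi\le L_0$, then every configuration satisfies Condition $(d,B)$ with a common $B$. If $G'(x)=(1+\rho x)^{\gamma-1}$ with $\rho>0$, this is true for every $\hi$.
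\end{lemma}

\begin{proof}
Put $\eta_i=x_i^T\beta^0$ and $H(L,\eta)=e^\eta G'(Le^\eta)$. Then
\[
h_i(L)=H(L,\eta_i),\qquad g_i(L)=\eta_i\,\partial_\eta H(L,\eta_i),\qquad\partial_L^sH(L,\eta)=e^{(s+1)\eta}G^{(s+1)}(Le^\eta).
\]
Relabel the patients so that $A=\{1,\ldots,n\}$, and let $\phi_{j,L}=\partial_L^{d_j-1}H(L,\cdot)$ for $j\le n$. Consider the matrix of divided differences
\[
\mathcal M=\big(\phi_{j,L}[\eta_1,\ldots,\eta_i]\big)_{i,j\le n}.
\]
It is continuous in $(L,\eta_1,\ldots,\eta_n)$, including at ties. If it is singular, some nontrivial combination of the $\phi_{j,L}$ has $n$ real zeros, counted with multiplicity.

At $L=0$, the $\phi_{j,L}$ are nonzero multiples of $e^{d_j\eta}$. By Rolle's theorem, a nontrivial combination of them has at most $n-1$ zeros. By compactness, $\mathcal M^{-1}$ is therefore bounded on $[0,L_0]\times[-M,M]^n$ for some $L_0>0$ and all $n\le m$.

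If $G'(x)=(1+\rho x)^{\gamma-1}$, then $d<\infty$ means $\gamma\notin\{1,\ldots,m-1\}$, and $d_j=j$ for $j\le m$. For every $L\ge0$, $\phi_{j,L}$ is a nonzero multiple of $H(L,\eta)\zeta^{j-1}$, where $\zeta=e^\eta/(1+\rho Le^\eta)$. Since $\zeta$ has a positive derivative in $\eta$, the same bound on zeros holds for every $L$. Thus $\mathcal M^{-1}$ is bounded on every compact set.

In either case, let $L\in[0,\hi]$, and let $f$ have bounded derivatives up to order $m-1$ on $[-M,M]$. Matching divided differences gives bounded coefficients $\theta_j$ with $f(\eta_i)=\sum_j\theta_j\phi_{j,L}(\eta_i)$ for $i\le n$. Consequently, for $a$ supported on $A$,
\[
\Big|\sum_ia_if(\eta_i)\Big|\le C\max_{s\le d_n-1}|a^Th^{(s)}(L)| .
\]
Taking $f(\eta)=\eta\,\partial_\eta H(L',\eta)$ and $f=\partial_L^{r+1}H(L',\cdot)$ proves \eqref{eq:order} for any fixed $r\ge d_n-1$. We may thus take $r=d-1$ if $n=m$, and $r=d-2$ if $n<m$.
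\end{proof}

\section{Proofs of Main Theorems}\label{sec:proofs}

Suppose that, for each $k$, $Q_{0k}$ and $Q_{1k}$ are mixtures over $\Xi$ for center $k$ under $\beta^0$ and $\beta^0+\delta b$, respectively. Averaging the error probabilities of a test over the product priors gives
\begin{equation}\label{eq:lecam}
\cE_K(\delta)\ge1-\frac12\Big\|\bigotimes_kQ_{0k}-\bigotimes_kQ_{1k}\Big\|\ge1-\Big\{\sum_{k=1}^K\Hel^2(Q_{0k},Q_{1k})\Big\}^{1/2}.
\end{equation}
For any configuration we can achieve $\Hel^2(Q_{0k},Q_{1k})\le C\delta^2$, by using the same fixed $\xi_k$ under both hypotheses. This is because the log likelihood ratio is uniformly $\Oh(\delta)$.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
(a) Let $\mathsf P(\bx)$ be the orthogonal projection onto $V(\bx)^\perp$. By analyticity, this subspace is the null space of $\int_0^1h(L)h(L)^TdL$, so $\mathsf P$ is measurable. If $\bx$ is informative, analyticity also gives a smallest $s(\bx)\ge0$ with $\mathsf P(\bx)g^{(s(\bx))}(0)\ne0$.

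Choose $s$ and $\gamma>0$ so that the set $\mathcal I$ of informative configurations with $s(\bx)=s$ and $\|\mathsf Pg^{(s)}(0)\|_2\ge\gamma$ has positive probability. On $\mathcal I$, let $a(\bx)$ be the unit vector in the direction of $\mathsf Pg^{(s)}(0)$. Off $\mathcal I$, put $a(\bx)=0$. By Taylor's theorem, there is an $L_1>0$ such that, on $\mathcal I$,
\[
a^Th\equiv0,\qquad a^Tg(L)\ge\frac{\gamma L^s}{2\,s!}\quad(0\le L\le L_1).
\]

Let $t=\min(\tau,L_1/\hi)$ and $\mathcal S=\sum_ka(\bX_k)^TN_k(t)$. By \eqref{eq:mean}, $E\mathcal S=0$ under $\beta^0$, for every $\xi$. The weights $w_k$ are bounded below by a positive constant. Under $\beta^0+\delta b$, a center with $\bX_k\in\mathcal I$ therefore contributes to $E\mathcal S$ at least
\[
C^{-1}\delta\int_0^{\lo t}L^s\,dL-C\delta^2 .
\]
By the strong law, $E\mathcal S\ge c_1K\delta$ for some $c_1>0$, all small $\delta$, all large $K$ and every $\xi$. The summands are independent and lie in $[-1,1]$. By Hoeffding's inequality, the test that rejects when $\mathcal S>c_1K\delta/2$ has both error probabilities at most $\exp(-c_1^2K\delta^2/8)$.

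(b) Let $\bx$ be uninformative, and let $\mathsf Q=I-\mathsf P(\bx)$. For each $L$, the derivatives $h^{(s)}(L)$, $s\ge0$, lie in $V(\bx)$. They span it, since a vector orthogonal to all of them is orthogonal to the whole analytic curve. Finitely many derivatives suffice, and they still span near $L$. By compactness, there are $r$ and $c_1>0$, depending on $\bx$, with
\[
\max_{s\le r}|a^Th^{(s)}(L)|\ge c_1\|\mathsf Qa\|_2\qquad(a\in\mR^m,\ 0\le L\le\hi\tau).
\]
Both $g(L')$ and $h^{(r+1)}(L')$ are bounded and lie in $V(\bx)$. Hence \eqref{eq:order} holds for all $a\in\mR^m$ with some integer $B$.

Let $\mathcal C_{r,B}$ be the set of configurations for which \eqref{eq:order} holds for all $a\in\mR^m$. It is closed, and its members satisfy Condition $(r+2,B)$. We have just shown that the countable union of these sets has probability one. Given $\gamma>0$, choose a finite union $\mathcal C$ of probability at least $1-\gamma$. Use Lemma \ref{lem:mix} for centers with $\bX_k\in\mathcal C$, and the bound $C\delta^2$ for the others. For some $\kappa'>0$ and small $\delta$,
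\[
\sum_k\Hel^2(Q_{0k},Q_{1k})\le C_\gamma K\delta^{2+\kappa'}+C\delta^2\,\#\{k\le K:\bX_k\notin\mathcal C\},
\]
where $C$ does not depend on $\gamma$. For $\delta=MK^{-1/2}$, the upper limit of the right side is almost surely at most $CM^2\gamma$. Let $\gamma\to0$ along a sequence and apply \eqref{eq:lecam}.

A uniformly $\sqrt K$-consistent estimator would give a test with error sum below $1/2$ for large $M$, so none exists. If $\bX_1$ takes finitely many values, we can take $\gamma=0$. Then $K\delta^{2+\kappa'}\to0$ for $\delta=K^{-1/2+\kappa}$ and small $\kappa$, which proves the last claim.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:cox}}]
(i) The curves $h$ and $g$ lie in the space of vectors whose coordinates agree for patients with equal covariates. This space has dimension one or two. If $V(\bx)$ equals it, $\bx$ is uninformative. Otherwise there are two covariate values and $V(\bx)$ is a line, which means that their hazards are proportional. In that case, $g(L)\in V(\bx)$ if and only if $g_i(L)/h_i(L)$ is the same for both values. This says that the derivative of the hazard ratio vanishes at $L$.

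(ii) An informative configuration has $V(\bx)\ne\mR^m$. For any $L_1,\ldots,L_m$, the analytic function $\bx\mapsto\det\{h(L_j,x_i;\beta^0)\}_{i,j}$ thus vanishes on a set of positive Lebesgue measure, and hence everywhere. The functions $h(\cdot,x;\beta^0)$ therefore span a space of dimension less than $m$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:upper}}]
We argue along an arbitrary sequence of true values $(\beta,\xi)$, which gives uniformity. Functions written without an argument are evaluated at the true $\beta$. By Assumption \ref{a5} and the uniform strong law on $\cB$, for some $c_1>0$ and all large $K$,
\begin{equation}\label{eq:design}
K^{-1}\sum_kv_kv_k^T\succeq c_1I\qquad\text{for all }\beta\in\cB .
\end{equation}
The functions $a_k$ and $v_k$ and their derivatives are uniformly bounded on $\cB$. Put $\omega_k(t)=\int_0^tw_k\,d\Lambda_k$. For small $t$, \eqref{eq:mean}, \eqref{eq:av} and Taylor expansion of $G'$ give
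\begin{equation}\label{eq:three}
C^{-1}t\le\omega_k(t)\le Ct,\qquad EN_k(t)=\omega_k(t)z_k+\Oh(t^2),\qquad a_k^TEN_k(t)=\Oh(t^d),
\end{equation}
with the last quantity equal to zero if $d=\infty$. The rest of the proof uses $G$ only through \eqref{eq:three}. By independence across centers, any sum $(Kt)^{-1}\sum_kf_k^TN_k(t)$ with bounded deterministic $f_k$ has variance $\Oh\{(Kt)^{-1}\}$.

\emph{The initial estimator.} Let $\bar X_k(\beta')$ and $\Sigma_k(\beta')$ be the mean and covariance of $X_{k1},\ldots,X_{km}$ under weights proportional to $z_{ki}(\beta')$. Since $\sum_iz_{ki}(X_{ki}-\bar X_k)=0$, \eqref{eq:three} with $t_0=K^{-1/3}$ gives
\[
\nabla\mathcal L(\beta)=\OP\{t_0+(Kt_0)^{-1/2}\}=\OP(K^{-1/3}).
\]
Because $a_k^Tz_k=0$, we have $v_k=\sum_ia_{ki}z_{ki}\{X_{ki}-\bar X_k(\beta')\}$ for every $\beta'\in\cB$. By the Cauchy--Schwarz inequality, $v_kv_k^T\preceq C\Sigma_k(\beta')$. Hence, for all $\beta'\in\cB$,
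\[
\nabla^2\mathcal L(\beta')\succeq\frac{1}{CKt_0}\sum_k\Big\{\sum_iN_{ki}(t_0)\Big\}v_kv_k^T .
\]
By \eqref{eq:design} and \eqref{eq:three}, the smallest eigenvalue of the right side is bounded away from zero with probability tending to one. Strong convexity on $\cB$ then yields $\|\tbeta-\beta\|_2=\OP(K^{-1/3})$.

\emph{The one-step correction.} Differentiating $a_k^Tz_k=0$ gives $\sum_iz_{ki}\nabla a_{ki}=-v_k$. With \eqref{eq:three}, this implies
\[
\mathsf J:=E\dot\Psi(\beta)=-\frac1{Kt}\sum_k\omega_k(t)v_kv_k^T+\Oh(t).
\]
By \eqref{eq:design}, $\mathsf J$ and $\mathsf J^{-1}$ are bounded for $t\le t_*$, if $t_*$ is small enough. The second derivatives of $\Psi$ on $\cB$ are bounded by $C(Kt)^{-1}\sum_{k,i}N_{ki}(t)=\OP(1)$. Thus $\dot\Psi(\tbeta)=\mathsf J+o_P(1)$, and expanding $\Psi(\beta)$ around $\tbeta$ gives
\begin{equation}\label{eq:linear}
\hbeta-\beta=-\{\mathsf J^{-1}+o_P(1)\}\Psi(\beta)+\OP(K^{-2/3}).
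\end{equation}
The vector $\Psi(\beta)$ has mean $\Oh(t^{d-1})$ and variance $\Oh\{(Kt)^{-1}\}$, and $K^{-2/3}=o\{(Kt)^{-1/2}\}$. This proves the rate.

\emph{Normality.} Suppose that $Kt^{2d-1}\to0$. Then $\sqrt{Kt}\,E\Psi(\beta)\to0$. Let $\mathsf V=(Kt)^{-1}\sum_kE\psi_k\psi_k^T$. It is bounded, and it differs from the covariance of $\sqrt{Kt}\,\Psi(\beta)$ by $\Oh(t^{2d-1})=o(1)$. At most one component of $N_k(t)$ is nonzero, so
\[
E\{a_k^TN_k(t)\}^2=\sum_ia_{ki}^2EN_{ki}(t)\ge C^{-1}t\|v_k\|_2^2 .
\]
For a unit vector $e$, \eqref{eq:design} now gives $e^T\mathsf Ve\ge(CK)^{-1}\sum_k(e^Tv_k)^4\ge c_1^2/C$.

The variables $c^T\mathsf J^{-1}\psi_k$ are independent and bounded, and their total variance is of order $Kt\to\infty$. Lindeberg's theorem and \eqref{eq:linear} show that
\[
\frac{\sqrt{Kt}\,c^T(\hbeta-\beta)}{(c^T\mathsf J^{-1}\mathsf V\mathsf J^{-T}c)^{1/2}}\overset{\mathcal D}{\rightarrow}\mathcal N(0,1).
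\]
Finally, $(Kt)^{-1}\sum_k\psi_k(\beta')\psi_k(\beta')^T$ equals $\mathsf V+o_P(1)$ at $\beta'=\beta$, and it has Lipschitz constant $\OP(1)$ on $\cB$. Therefore $Kt\,\widehat\sigma_c^2=c^T\mathsf J^{-1}\mathsf V\mathsf J^{-T}c+o_P(1)$, and Slutsky's theorem applies.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
If $d=\infty$, the bound on $\cE_K$ follows from \eqref{eq:lecam} and $\Hel^2\le C\delta^2$.

Let $d<\infty$, and take $L_0$ from Lemma \ref{lem:cheb}. If $\lo\tau<L_0$, replace $\hi$ by $\min(\hi,L_0/\tau)$, which still exceeds $\lo$. This only shrinks $\Xi$. By Lemmas \ref{lem:cheb} and \ref{lem:mix}, for large $K$ and $0<\delta\le r_K$,
\[
\sum_k\Hel^2(Q_{0k},Q_{1k})\le CK\delta^{(2d-1)/(d-1)}=C(\delta/r_K)^{(2d-1)/(d-1)}\le C(\delta/r_K)^2 .
\]
The bound on $\cE_K$ again follows from \eqref{eq:lecam}.

Now take $\delta=2c_0r_K$, with $c_0$ so small that $\cE_K(\delta)\ge1/2$. The claim for estimators is trivial if $c^T\beta^0=0$. Otherwise, consider the test that selects whichever of $c^T\beta^0$ and $(1+\delta)c^T\beta^0$ is closer to $c^T\check\beta$. It errs only if $|c^T(\check\beta-\beta)|\ge c_0|c^T\beta^0|r_K$. At least one of its two maximal error probabilities is $1/4$ or more.

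For the last claim, differentiate $h$ at $L=0$. This shows that $V(\bx)$ contains the vectors $(e^{d_j\eta_i})_{i\le m}$ for $j\le m$, where $\eta_i=x_i^T\beta^0$. By the bound on zeros in the proof of Lemma \ref{lem:cheb}, they span all vectors whose coordinates agree wherever the $\eta_i$ agree. Since $g(L)$ is such a vector, no configuration is informative for $b=\beta^0$. Theorem \ref{thm:main}(b) applies.
\end{proof}

\begin{proof}[\textbf{Proofs of Corollaries \ref{cor:rate} and \ref{cor:frailty}}]
By analyticity, $d=\infty$ if and only if $G$ is a polynomial with at most $m-1$ nonzero terms. Corollary \ref{cor:rate} therefore combines Theorems \ref{thm:upper} and \ref{thm:lower}.

In Corollary \ref{cor:frailty}(i), $G(x)=-\log Ee^{-xU}$ satisfies Assumption \ref{a4}. It is increasing and strictly concave on $[0,\infty)$, so it is not a polynomial, and $d<\infty$. For a gamma factor with variance $\rho$, we have $G'(x)=(1+\rho x)^{-1}$ and $d=m$. Both claims follow from Theorem \ref{thm:lower}.

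For (ii), let $G_k(x)=-\log Ee^{-xU_{k1}}$. The Laplace transform is at least $e^{-x}$ by Jensen's inequality, and its first $m$ derivatives are bounded by the moments of $U_{k1}$. Hence the first $m$ derivatives of $G_k$ are bounded on $[0,1]$, uniformly in $k$, and $G_k'(0)=1$. Taylor's theorem gives \eqref{eq:three} with $d_j=j$ and $d=m$. The proof of Theorem \ref{thm:upper} then applies unchanged.
\end{proof}

\end{document}
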